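\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\title{Deterministic Optimal Policies and Switching Bounds for Constrained Continuous-time Markov Decision Processes on a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time Markov decision processes on a finite horizon with $N$ constraints on expected total costs. Wei and Chen obtained a constrained-optimal randomized Markov policy, and Guo, Huang and Zhang reduced it to a mixture of $N+1$ deterministic Markov policies. We show that one deterministic Markov policy is enough, and for finite models we bound how often it has to switch. For the general case, the state and action spaces are Borel, the rates may be unbounded in the time, the state and the action, and the process may explode. We prove that any finitely many integrable costs of a randomized Markov policy are reproduced exactly by a deterministic Markov policy. This gives a constrained-optimal deterministic Markov policy under conditions weaker than those of Wei and Chen. For the finite case, with $\nu$ states, $\nu+\mu$ state-action pairs, rates at most $\Lambda$ and horizon $T$, the policy can be taken stationary on each of at most $3^{(\nu+1)\mu}\lceil 8^{\nu+4}\Lambda T\rceil$ time intervals, whatever the costs, the constraints and the initial distribution. Examples show that linear growth in $T$ is necessary, and that exact reproduction can fail for countably many costs or for two initial states.
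\end{abstract}

\section{Introduction}

Continuous-time Markov decision processes (CTMDPs) model controlled queues, populations and communication networks. The planning period in such models is often finite, and one cost is minimized while $N$ others are kept within budgets. The known optimal policies for this problem are randomized. In continuous time this is a real drawback: a randomized policy runs the system at an average of the available transition rates, and no available action need produce that average; see the discussion in \cite{fms}. We have three aims:
\begin{itemize}
\item[(i)] to remove the randomization from a Markov policy without changing any of its expected costs;
\item[(ii)] to obtain a constrained-optimal deterministic Markov policy under weak conditions;
\item[(iii)] to bound explicitly the number of switches of such a policy in finite models.
\end{itemize}

We first recall what is known for unbounded transition rates. Wei and Chen \cite{wc} treated a denumerable state space under drift conditions on a weight function $w$ and on $w^2$ and $w^3$. Their optimal Markov policy is deterministic when $N=0$ \cite[Theorem 4.2]{wc} and randomized when $N\geq1$ \cite[Theorem 5.2]{wc}. The unconstrained problem was also studied in \cite{ghh}. For the constrained problem, Guo, Huang and Zhang \cite{ghz} found an optimal policy which is a mixture of at most $N+1$ deterministic Markov policies. This is the strongest structural result for the problem that we know of. Existence and duality were extended to piecewise deterministic processes in \cite{hg}.

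Nonrandomized constrained-optimal policies are known in two related settings. For discounted CTMDPs, Feinberg \cite{f04} constructed switching policies; these use the time since the last jump and so are not Markov. For atomless discrete-time models, Feinberg and Piunovskiy proved that deterministic Markov policies suffice \cite{fp02}, and that deterministic stationary policies suffice when the model is uniformly absorbing and the costs are bounded \cite{fp19}; see also \cite{dp}.

For the general case, we prove that every randomized Markov policy with integrable costs has the same expected costs as some deterministic Markov policy (see Theorem \ref{pur}). No drift, compactness, continuity or nonexplosion condition is used. We then obtain a constrained-optimal deterministic Markov policy in the class of all history-dependent policies (see Theorem \ref{exist}). The hypotheses are weaker than those of \cite{wc}, and for nonnegative costs they contain no drift condition.

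For the finite case, Miller \cite{mill} showed that the unconstrained problem has a piecewise constant optimal policy; see also \cite{rs}. These results give finiteness of the number of pieces rather than a bound. Uniform switching bounds for certain control systems and for piecewise analytic or piecewise affine differential equations are due to Sussmann \cite{s79,s82} and Shen \cite{shen}. We extend Miller's theorem to any number of constraints, and indeed to every attainable cost vector. The number of pieces is bounded by an explicit function of $\Lambda T$ and the size of the model (see Theorem \ref{switch}). We know of no earlier explicit bound of this kind for CTMDPs, even when $N=0$.

Section 2 describes the model and the problem. Section 3 contains the conditions and the preliminary lemmas. Sections 4 and 5 treat the general case and the finite case. Section 6 returns to the birth and death system of \cite{wc} and shows the limits of the results.

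\section{The control model and optimization problem}

Fix a horizon $T>0$. The model consists of
$$\{S,\ A,\ (A(t,x)),\ q(dz|t,x,a),\ (c_n,g_n,\ 0\leq n\leq N),\ (d_n,\ 1\leq n\leq N)\}.$$
The state space $S$ and the action space $A$ are Borel spaces. Put $Y:=[0,T]\times S$. The set $K:=\{(y,a):y\in Y,\ a\in A(y)\}$ is Borel and contains the graph of a Borel map from $Y$ to $A$. The jump rates $q$ form a finite nonnegative kernel on $S$ given $K$ with $q(\{x\}|t,x,a)=0$, and $\lambda(t,x,a):=q(S|t,x,a)$ is the total rate. The cost rates $c_n$ on $K$ and the terminal costs $g_n$ on $S$ are real Borel functions, and the $d_n$ are real numbers. In \cite{wc}, $S$ is denumerable, $g_n=0$, and the data do not depend on $t$.

We write $T_0=0,T_1,\ldots$ for the jump epochs, $X_0,X_1,\ldots$ for the successive states, $T_\infty:=\lim_mT_m$, and $\xi_t:=X_m$ for $T_m\leq t<T_{m+1}$. If $\varphi$ is a kernel on $A$ given $Y$ and $b$ is a function on $K$, then $b(y,\varphi):=\int b(y,a)\varphi(da|y)$, and similarly for $q(dz|y,\varphi)$.

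\begin{defn}
A randomized Markov policy is a Borel stochastic kernel $\varphi$ with $\varphi(A(y)|y)=1$ for all $y\in Y$ and $\int_0^T\lambda(t,x,\varphi)dt<\infty$ for all $x\in S$. It is deterministic, and is identified with $f$, if $\varphi(\cdot|y)$ is the Dirac measure at $f(y)$ for a Borel map $f$. A randomized history-dependent policy is a predictable stochastic kernel $\pi(da|\omega,t)$ concentrated on $A(t,\xi_{t-})$.
\end{defn}

These three classes are denoted by $\Pi^M$, $\Pi^D$ and $\Pi$. We use $\Pi$ only under Assumption \ref{a1} below. In that case the integrability of $\lambda$ is automatic, and the law $P^\pi_\gamma$ with initial distribution $\gamma$ is constructed as in \cite{fms,wc}. We fix $\gamma$ and set
$$V_n(\pi):=E_\gamma^\pi\left[\int_0^{T\wedge T_\infty}\!\!\int_Ac_n(t,\xi_{t-},a)\pi(da|\omega,t)dt+g_n(\xi_T)I_{\{T<T_\infty\}}\right]$$
and $V:=(V_0,\ldots,V_N)$. We write $V_n(x,\pi)$ when the initial state is $x$. A policy is \emph{integrable} if these expectations are finite with $|c_n|,|g_n|$ in place of $c_n,g_n$, for all $n$. The problem is
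\begin{equation}\label{P}
\text{minimize } V_0(\pi)\text{ over }\pi\in\Pi\text{ subject to }V_n(\pi)\leq d_n,\ 1\leq n\leq N,
\end{equation}
and its solutions are called constrained-optimal.

Under $\varphi\in\Pi^M$, the pairs $(T_m,X_m)$ with $T_m\leq T$ form a killed Markov chain on $Y$ with the substochastic kernel $Q_\varphi$ given by
$$Q_\varphi h(s,x):=\int_s^Te_\varphi(s,t,x)\int_Sh(t,z)q(dz|t,x,\varphi)dt,$$
where $e_\varphi(s,t,x):=\exp(-\int_s^t\lambda(\tau,x,\varphi)d\tau)$. This defines the process whether or not Assumption \ref{a1} holds. Put $G_\varphi:=\sum_{m\geq0}Q_\varphi^m$ and
$$r_\varphi[b,g](s,x):=\int_s^Te_\varphi(s,t,x)b(t,x,\varphi)dt+e_\varphi(s,T,x)g(x).$$
For a function $D$ on $Y$, let $r_\varphi D:=r_\varphi[D,0]$ and $\gamma D:=\int D(0,x)\gamma(dx)$. Summing over the sojourns gives
\begin{equation}\label{basic}
V_n(\varphi)=\gamma G_\varphi r_\varphi[c_n,g_n],\qquad G_\varphi r_\varphi[1,0]\leq T,\qquad G_\varphi r_\varphi[0,1]\leq1.
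\end{equation}

\section{Preliminaries}

This section collects the conditions and five lemmas. None of the conditions is needed for Theorem \ref{pur}. The first one lets us work with history-dependent policies.

\begin{ass}\label{a1}
$q^*(x):=\sup\{\lambda(t,x,a):t\in[0,T],\ a\in A(t,x)\}<\infty$ for each $x\in S$.
\end{ass}

\begin{lem}[Feinberg, Mandava and Shiryaev]\label{markov}
Under Assumption \ref{a1}, for each $\pi\in\Pi$ there is $\varphi\in\Pi^M$ with the following property. For every $t\in(0,T]$, the state-action distribution on $S\times A$ at time $t$ under $\varphi$ is setwise at most that under $\pi$. The two are equal if $P_\gamma^\varphi(T<T_\infty)=1$.
\end{lem}
\begin{proof}
For time-independent data this is \cite[Theorem 1]{fms}, with $\varphi$ any version of the conditional distribution of the action given the state under $\pi$. For time-dependent data, regard $(t,a)$ as the action and choose a version whose first component is the current time.
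\end{proof}

The next two conditions ensure that the infimum in (\ref{P}) is attained.

\begin{ass}\label{a2}
$S$ is denumerable, and $A(t,i)=A(i)$ is compact for each $i$. For all $t,i,j,n$, the functions $q(j|t,i,\cdot)$ and $\lambda(t,i,\cdot)$ are continuous, and $c_n(t,i,\cdot)$ is lower semicontinuous.
\end{ass}

\begin{ass}\label{a3}
At least one of the following holds.
\begin{itemize}
\item[{\rm(i)}] All $c_n$ and $g_n$ are nonnegative.
\item[{\rm(ii)}] There are functions $w\geq1$ and $v\geq0$ on $S$ and a constant $\rho\geq0$ such that
$$\sum_j(w(j)-w(i))q(j|t,i,a)\leq\rho w(i),\quad c_n(t,i,a)\geq-v(i),\quad g_n(i)\geq-v(i)$$
on $K$ for all $n$. Moreover, $\gamma w<\infty$, $q^*$ is bounded on each set $\{w\leq k\}$, and $v-\varepsilon w$ is bounded above for each $\varepsilon>0$.
\end{itemize}
\end{ass}

Under Assumptions \ref{a1} and \ref{a2}, we identify Markov policies that agree for a.e.\ $t$ and use the Young topology. Thus $\varphi_k\to\varphi$ means that $\int_0^Tb(t,i,\varphi_k)dt\to\int_0^Tb(t,i,\varphi)dt$ for every $i$ and every bounded $b$ which is measurable in $t$ and continuous in $a$. Then $\Pi^M$ is a countable product of spaces of relaxed controls, so it is compact and metrizable \cite[Chapter IV]{warga}.

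\begin{lem}\label{lsc}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[{\rm(a)}] In case {\rm(ii)}, $P_\gamma^\varphi(T<T_\infty)=1$ and $E_\gamma^\varphi[w(\xi_t)]\leq e^{\rho t}\gamma w$ for all $\varphi\in\Pi^M$ and $t\leq T$.
\item[{\rm(b)}] Each $V_n$ is bounded below and lower semicontinuous on $\Pi^M$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Put $h(s,i):=e^{\rho(T-s)}w(i)$. Integrating the derivative of $t\mapsto e_\varphi(s,t,i)h(t,i)$ and using the drift inequality, we get $r_\varphi[0,w]+Q_\varphi h\leq h$. Hence $h(T_m,X_m)$, set to zero after killing, is a nonnegative supermartingale, and almost every path stays in some set $\{w\leq k\}$. On such a set $r_\varphi[0,1]$ is bounded away from zero, so by (\ref{basic}) the chain visits it finitely often. Thus there is no explosion. Iterating the inequality gives the moment bound at $T$, and $T$ may be replaced by any $t\leq T$.

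(b) Let $\varphi_k\to\varphi$. Then $e_{\varphi_k}\to e_\varphi$ pointwise. A Borel function $b\geq0$ which is lower semicontinuous in $a$ is an increasing limit of bounded functions that are Lebesgue measurable in $t$ and continuous in $a$. Hence $r_\varphi[b,g](y)$ is lower semicontinuous in $\varphi$ for such $b$ and for $g\geq0$.

If $h_\varphi(y)\geq0$ is lower semicontinuous in $\varphi$ for every $y$, then so is $Q_\varphi h_\varphi(y)$. Indeed, for $k\geq l$ we have $h_{\varphi_k}\geq h^l:=l\wedge\inf_{k'\geq l}h_{\varphi_{k'}}$. Apply the preceding paragraph to $b=\sum_jh^l(t,j)q(j|t,i,a)$ and let $l\to\infty$. By induction and Fatou's lemma, $\gamma G_\varphi r_\varphi[b,g]$ is lower semicontinuous. This settles case (i).

In case (ii), the same argument on $[0,t]$ shows that each $P^\varphi_\gamma(\xi_t=j)$ is lower semicontinuous. These numbers sum to one, so the law of $\xi_t$ is continuous in total variation. For each $\varepsilon>0$ there is $C$ with $(v-C)^+\leq\varepsilon w$. By (a), $E_\gamma^\varphi[v(\xi_t)]$ is therefore continuous in $\varphi$ and bounded in $(t,\varphi)$. Now write $V_n$ as the cost of $(c_n+v,g_n+v)$ minus the cost of $(v,v)$.
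\end{proof}

The remaining lemmas use none of the assumptions. The first is a one-sojourn form of the usual formula for the difference between the costs of two policies.

\begin{lem}\label{one}
Let $\varphi,\psi\in\Pi^M$. Let $b$ on $K$, $g$ on $S$ and $h$ on $Y$ be Borel functions, either all bounded or all nonnegative; in the second case $h$ may take the value $\infty$. Put $\bar h:=r_\varphi[b,g]+Q_\varphi h$ and, where $\bar h$ is finite,
$$H(t,x,a):=b(t,x,a)+\int_Sh(t,z)q(dz|t,x,a)-\lambda(t,x,a)\bar h(t,x).$$
\begin{itemize}
\item[{\rm(a)}] If $\bar h(s,x)$ is finite, then $\bar h(\cdot,x)$ is bounded and $H(\cdot,x,\varphi)$ is integrable on $[s,T]$. If $H(\cdot,x,\psi)$ is also integrable there, then at $(s,x)$
$$r_\psi[b,g]+Q_\psi h=\bar h+r_\psi\big(H(\cdot,\psi)-H(\cdot,\varphi)\big).$$
\item[{\rm(b)}] If a vector function $D(\cdot,x)$ is integrable on $[s,T]$, then
$$|r_\psi D(s,x)|\leq\sup_{s\leq t\leq T}\Big|\int_s^tD(\tau,x)d\tau\Big|.$$
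\end{itemize}
\end{lem}
\begin{proof}
(a) Put $B:=b+\int h\,dq$. Since $e_\varphi(s,\cdot,x)$ is bounded away from zero, $B(\cdot,x,\varphi)$ is integrable on $[s,T]$. By its definition, $\bar h(\cdot,x)$ is then absolutely continuous there, with derivative $-H(\cdot,x,\varphi)$ and $\bar h(T,x)=g(x)$. Hence, for a.e.\ $t$,
$$\frac{d}{dt}\big[e_\psi(s,t,x)\bar h(t,x)\big]=e_\psi(s,t,x)\big[H(t,x,\psi)-H(t,x,\varphi)-B(t,x,\psi)\big].$$
Integrate over $[s,T]$.

(b) Integration by parts expresses $r_\psi D(s,x)$ as the average of $t\mapsto\int_s^tD(\tau,x)d\tau$ under a probability measure, namely $-d_te_\psi(s,t,x)$ together with the mass $e_\psi(s,T,x)$ at $T$.
\end{proof}

The next lemma is a Borel version of Carath\'eodory's theorem. Almost everywhere versions are well known (see \cite[Theorem 1.2]{dp}), but we need the identity at every point.

\begin{lem}\label{car}
Let $\varphi\in\Pi^M$, and let $K'\subseteq K$ be Borel with $\varphi(K'_y|y)=1$ for all $y$. Let $F:K\to\mathbb R^d$ be Borel, with $F(y,\cdot)$ integrable under $\varphi(\cdot|y)$ for all $y$. Then there are Borel maps $a_j(y)\in K'_y$ and $\alpha_j(y)>0$, $1\leq j\leq d+1$, such that $\sum_j\alpha_j(y)=1$ and $\sum_j\alpha_j(y)F(y,a_j(y))=F(y,\varphi)$ for all $y$.
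\end{lem}
\begin{proof}
Fix $y$ and draw $a_1,a_2,\ldots$ independently from $\varphi(\cdot|y)$. Almost surely, the points $F(y,a_j)$ form a dense subset of the support of their law. The mean lies in the relative interior of the closed convex hull of that support, and a convex set has the same relative interior as its closure. So, almost surely, all $a_j\in K'_y$ and $F(y,\varphi)$ is a convex combination of finitely many $F(y,a_j)$.

The pairs $(y,(a_j)_{j\geq1})$ with this property form a Borel set. A Borel set whose sections all have positive measure under a Borel stochastic kernel contains the graph of a Borel map \cite[Corollary 18.7]{kech}. We may thus choose such a sequence as a Borel function of $y$.

Enumerate the finite index sets. Take the first one whose points are affinely independent and represent $F(y,\varphi)$ with positive weights. It exists by Carath\'eodory's theorem and has at most $d+1$ elements. Its weights are unique and Borel in $y$. Repeating an action and splitting its weight gives exactly $d+1$ terms.
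\end{proof}

The last lemma is a form of the chattering lemma of control theory \cite{warga}. It has a state-dependent tolerance and is continuous in a parameter.

\begin{lem}\label{chat}
Let $F_j:Y\to\mathbb R^d$, $1\leq j\leq J$, and $\eta:S\to(0,\infty)$ be Borel. Let $\Theta$ be a bounded subset of a Euclidean space. Suppose that $\alpha_j^\theta(y)=\alpha_j(y)+\beta_j(y)\cdot\theta$, with Borel coefficients, defines a probability vector for all $y\in Y$ and $\theta\in\Theta$. Then there are Borel maps $\iota_\theta:Y\to\{1,\ldots,J\}$, $\theta\in\Theta$, with the following properties.
\begin{itemize}
\item[{\rm(a)}] For each coordinate separately, if $\sum_j\alpha_j^\theta|F_j|(\cdot,x)$ is integrable on $[s,t]$, then so is $F_{\iota_\theta}(\cdot,x)$, and
$$\Big|\int_s^t\Big(F_{\iota_\theta}-\sum_j\alpha^\theta_jF_j\Big)(\tau,x)d\tau\Big|\leq\eta(x).$$
\item[{\rm(b)}] For each $x$, the Lebesgue measure of $\{t:\iota_{\theta'}(t,x)\neq\iota_\theta(t,x)\}$ tends to zero as $\theta'\to\theta$. If all $\beta_j(y)$ vanish, then $\iota_\theta(y)$ does not depend on $\theta$.
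\end{itemize}
\end{lem}
\begin{proof}
By passing to positive and negative parts and halving $\eta$, we may assume that $F_j\geq0$. Choose a countable Borel partition $\{Z_l\}_{l\geq1}$ of $Y$, points $y_l\in Z_l$ and numbers $\eta_l>0$ such that on $Z_l$:
\begin{itemize}
\item $\eta\geq\eta_l$, and $(\beta_j)_j$ vanishes either everywhere or nowhere;
\item every coordinate of each $F_j$, and of $\sum_j\alpha_j^\theta F_j$ for each $\theta$, is within $\eta_l/(4T)$ of its value at $y_l$.
\end{itemize}
To do this, first partition by the dyadic size of $\eta$ and the vanishing of $\beta$. Then partition by small cubes containing the values of $F_j$, $\sum_j\alpha_jF_j$ and $\sum_jF_j\beta_j^\top$.

For each $l$, divide $[0,T]$ into finitely many intervals $I$ so short that $|I|$ times any coordinate of any $F_j(y_l)$ is at most $2^{-l-2}\eta_l$. Call $C=Z_l\cap(I\times S)$ a cell, and let $C_x$ be its section at $x$. For $(t,x)\in C$ put
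$$\sigma(t,x):=\frac{{\rm Leb}(C_x\cap[0,t])}{{\rm Leb}(C_x)},\qquad
\iota_\theta(t,x):=\min\Big\{j:\sigma(t,x)\leq\sum_{j'\leq j}\alpha_{j'}^\theta(y_l)\Big\},$$
with $0/0:=0$. If ${\rm Leb}(C_x)>0$, then $\sigma(\cdot,x)$ is uniform on $[0,1]$ under normalized Lebesgue measure on $C_x$. This gives (b), by dominated convergence over the cells.

For (a), replace the two integrands on $Z_l$ by $F_{\iota_\theta(\tau,x)}(y_l)$ and $\sum_j\alpha_j^\theta(y_l)F_j(y_l)$. Each integral changes by at most $\eta(x)/4$. The new integrands are nonnegative and have equal integrals over every $C_x$. For each $l$, the endpoints $s$ and $t$ cut at most two of the sets $C_x$. The new integrals over $[s,t]$ are therefore finite together, and they differ by at most $\sum_l2\cdot2^{-l-2}\eta(x)\leq\eta(x)/2$.
\end{proof}

\section{Purification for the general case}

In this section we remove the randomization from an arbitrary Markov policy and apply the result to (\ref{P}). As in classical controllability arguments \cite{warga}, chattering gives an approximation and Brouwer's theorem makes it exact. Two further ingredients are needed here. An excessive function $W$ prevents cost from being lost along infinitely many jumps. A covariance matrix identifies the subspace in which the cost vector can move, so that no interior point condition is required.

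\begin{thm}\label{pur}
Let $\varphi\in\Pi^M$ be integrable and let $\varepsilon>0$. Then there is an integrable $f\in\Pi^D$ such that, for all $0\leq n\leq N$,
$$V_n(f)=V_n(\varphi)\qquad\text{and}\qquad|V_n(x,f)-V_n(x,\varphi)|\leq\varepsilon\ \text{ for $\gamma$-a.e.\ }x.$$
\end{thm}
\begin{proof}
By treating positive and negative parts as separate criteria, we may assume that $c_n,g_n\geq0$. For $\psi\in\Pi^M$ put $u_n^\psi:=G_\psi r_\psi[c_n,g_n]$ and $u^\psi:=(u_0^\psi,\ldots,u_N^\psi)$. Write $u:=u^\varphi$ and $U:=\sum_nu_n$, so that $\gamma U<\infty$. Let
$$\kappa(x):=\exp\Big(-1-\int_0^T\lambda(t,x,\varphi)dt\Big)\in(0,1).$$
All norms in this proof are Euclidean.

\emph{Step 1: an excessive function.} Let $Y^k:=\{\kappa\geq1/k,\ U\leq k\}$. Let $R_k(y)$ be the expected sum of all costs collected under $\varphi$ by the chain $(T_m,X_m)$ started at $y$, from the first index $m\geq0$ with $(T_m,X_m)\in Y\setminus Y^k$ onwards. Then $R_k\leq U$, $R_k=Q_\varphi R_k$ on $Y^k$, and $R_k=U$ off $Y^k$. Since $Q_\varphi U\leq U$, we have $Q_\varphi R_k\leq R_k$ everywhere.

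As $\gamma Q_\varphi^mU<\infty$ for all $m$, the chain almost surely avoids $\{U=\infty\}$. The above index therefore tends to infinity with $k$, and $\gamma R_k\to0$ by dominated convergence. Choose $k_1<k_2<\cdots$ with $\gamma R_{k_j}\leq2^{-j}$, and put $W:=U+\sum_jR_{k_j}$. Then
\begin{equation}\label{W}
\gamma W<\infty,\qquad Q_\varphi W\leq W,\qquad U\leq k_j^2\kappa+W/j\quad(j\geq1).
\end{equation}
The last inequality holds because $U\leq k_j^2\kappa$ on $Y^{k_j}$ and $W\geq jU$ off $Y^{k_j}$.

Let $Y_0:=\{W<\infty\}$, which contains $(0,x)$ for $\gamma$-a.e.\ $x$. For a Borel vector function $D$ on $Y$ define
$$\|D\|:=\sup\Big\{\frac1{\kappa(x)}\Big|\int_s^tD(\tau,x)d\tau\Big|:\ (s,x)\in Y_0,\ s\leq t\leq T\Big\},$$
with $\|D\|:=\infty$ if one of the integrals is not absolutely convergent. By Lemma \ref{one}(b), for every $\psi\in\Pi^M$,
\begin{equation}\label{rD}
|r_\psi D|\leq\|D\|\kappa\quad\text{on }Y_0.
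\end{equation}

\emph{Step 2: comparison with $\varphi$.} Let $H_0,\ldots,H_N,H_{N+1}$ be the functions of Lemma \ref{one} for the triples $(c_n,g_n,u_n)$, $0\leq n\leq N$, and $(0,0,W)$. The corresponding functions $\bar h$ are $u_n$ and $Q_\varphi W$, and all are at most $W$. Let $Y_1$ be the set of $y$ at which $\lambda(y,\varphi)$, all these $\bar h(y)$, and all $H_n(y,\varphi)$ are finite. By Lemma \ref{one}(a), if $(s,x)\in Y_0$, then $(t,x)\in Y_1$ for a.e.\ $t\in[s,T]$.

Call $a\in A(y)$ \emph{good} if $y\notin Y_1$ or if all $H_n(y,a)$ are finite. Each $\varphi(\cdot|y)$ is concentrated on good actions. Put
$$F:=(H_0,\ldots,H_{N+1},\lambda),$$
where the $H_n$ are replaced by $0$ if $y\notin Y_1$ or $a$ is not good, and $\lambda$ is replaced by $0$ if $\lambda(y,\varphi)=\infty$. Then $F(y,\cdot)$ is integrable under $\varphi(\cdot|y)$ for every $y$. For good actions and starting points in $Y_0$, these replacements affect only null sets of times. Let $\Delta(y,a)$ consist of the first $N+1$ coordinates of $F(y,a)-F(y,\varphi)$.

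Suppose that $f\in\Pi^D$ uses only good actions and that $\|F(\cdot,f)-F(\cdot,\varphi)\|\leq1$. We claim that $Q_f(\cdot|y)$ is concentrated on $Y_0$ for $y\in Y_0$, and that
\begin{equation}\label{comp}
G_f\kappa\leq1,\qquad u^f=u+G_fr_f\Delta(\cdot,f)\qquad\text{on }Y_0.
\end{equation}
Indeed, Lemma \ref{one}(a), (\ref{W}) and (\ref{rD}) give $Q_fW\leq W+\kappa<\infty$ on $Y_0$. This proves the statement on $Q_f(\cdot|y)$. The last coordinate of $F$ gives $e_f(s,T,x)\geq\kappa(x)$ on $Y_0$, so $G_f\kappa\leq1$ there by (\ref{basic}). Consequently $Q_f^mW\leq W+1$ and $Q_f^m\kappa\to0$ on $Y_0$. By (\ref{W}), $\limsup_mQ_f^mU\leq(W+1)/j$ for every $j$, and hence $Q_f^mu\to0$. Finally, Lemma \ref{one}(a) gives the vector identity
$$r_f[c,g]+Q_fu=u+r_f\Delta(\cdot,f)\quad\text{on }Y_0,$$
whose last term is bounded in norm by $\kappa$. Apply $Q_f^m$ and sum over $m$ to obtain (\ref{comp}).

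\emph{Step 3: the subspace $L$.} Lemma \ref{car} provides good actions $a_j(y)$ and weights $\alpha_j(y)>0$ such that $\bar\varphi:=\sum_j\alpha_j\delta_{a_j}$ satisfies $F(\cdot,\bar\varphi)=F(\cdot,\varphi)$. The last coordinate shows that $\bar\varphi\in\Pi^M$. Put
$$\Delta_j(y):=\Delta(y,a_j(y)),\qquad\Gamma:=\sum_j\alpha_j\Delta_j\Delta_j^\top,$$
and note that $\sum_j\alpha_j\Delta_j=0$. Let $E_k$ be the set of $y=(t,x)$ such that $\kappa(x)\geq1/k$ and, for all $j$, both $|F(y,a_j(y))|$ and $\lambda(y,a_j(y))$ are at most $k$. Then $E_k\uparrow Y$, and $|\Delta_j|\leq2k$ on $E_k$. The matrices
$$M_k:=\sum_{m<k}\gamma Q_{\bar\varphi}^mr_{\bar\varphi}(I_{E_k}\Gamma)$$
are positive semidefinite and increase with $k$. Their null spaces are therefore eventually constant. Fix $k$ in that range, and let $L$ be the range of $M_k$.

We claim that if $f$ is as in Step 2 and $f(y)\in\{a_j(y)\}_j$ for all $y$, then
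\begin{equation}\label{inL}
V(f)-V(\varphi)\in L.
\end{equation}
Let $z\perp L$. By monotone convergence, $\gamma Q_{\bar\varphi}^mr_{\bar\varphi}(z^\top\Gamma z)=0$ for all $m$. So, for $\gamma Q_{\bar\varphi}^m$-a.e.\ $(s,x)$, we have $z\cdot\Delta_j(t,x)=0$ for all $j$ and a.e.\ $t\in[s,T]$. Since $\alpha_j>0$ and $e_{\bar\varphi}>0$, we have $Q_f(\cdot|y)\ll Q_{\bar\varphi}(\cdot|y)$ for every $y$. Thus $\gamma Q_f^m\ll\gamma Q_{\bar\varphi}^m$, and (\ref{comp}) gives $z\cdot(V(f)-V(\varphi))=0$.

\emph{Step 4: a family of deterministic policies.} Put $\Gamma^\circ:=I_{E_k}\Gamma$, $\Gamma_0:=0$ and $\Gamma_{m+1}:=r_{\bar\varphi}\Gamma^\circ+Q_{\bar\varphi}\Gamma_m$. These matrix functions are bounded, and $\gamma\Gamma_k=M_k$. For $m<k$, let $H'_m$ be the function of Lemma \ref{one}, formed entrywise for the policy $\bar\varphi$ and the triple $(\Gamma^\circ,0,\Gamma_m)$. It is bounded by a constant times $1+\lambda$. Put
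$$\tilde F:=(F,H'_0,\ldots,H'_{k-1}),\qquad\tilde F_j(y):=\tilde F(y,a_j(y)).$$
Each $\tilde F_j$ is bounded on $E_k$. Since $H_n\geq-\lambda\bar h$, on $Y_1$ we have
$$\sum_j\alpha_j(y)|H_n(y,a_j(y))|\leq H_n(y,\varphi)+2\lambda(y,\varphi)\bar h(y).$$
Hence $\sum_j\alpha_j|\tilde F_j|(\cdot,x)$ is integrable on $[s,T]$ whenever $(s,x)\in Y_0$.

Let $0<\delta\leq1/(2k)$ and $\Theta:=\{\theta\in L:|\theta|\leq\delta\}$. From now on, $C$ denotes constants that do not depend on $\delta$ or $\theta$. The weights
$$\alpha_j^\theta:=\alpha_j\,(1+I_{E_k}\,\theta\cdot\Delta_j)\in[0,2\alpha_j]$$
sum to one and satisfy $\sum_j\alpha_j^\theta\Delta_j=\Gamma^\circ\theta$. Apply Lemma \ref{chat} to the $\tilde F_j$ with $\eta=\delta^2\kappa$, and put $f_\theta(y):=a_{\iota_\theta(y)}(y)$. Part (a) of that lemma, for the coordinate $\lambda$ on $[0,T]$, shows that $f_\theta\in\Pi^D$.

The function $\sum_j(\alpha_j^\theta-\alpha_j)\tilde F_j$ is bounded by $C\delta$ and vanishes where $\kappa<1/k$. Therefore
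\begin{equation}\label{close}
\|\tilde F(\cdot,f_\theta)-\tilde F(\cdot,\bar\varphi)\|\leq C\delta,\qquad\|\Delta(\cdot,f_\theta)-\Gamma^\circ\theta\|\leq C\delta^2.
\end{equation}
For small $\delta$, Steps 2 and 3 apply to every $f_\theta$. In particular, $f_\theta$ is integrable, $|u^{f_\theta}-u|\leq C\delta\leq\varepsilon$ on $Y_0$, and
$$\Phi(\theta):=V(f_\theta)-V(\varphi)$$
maps $\Theta$ into $L$. It remains to find a zero of $\Phi$. If $L=\{0\}$, then $\theta=0$ is one, so assume that $L\neq\{0\}$. We abbreviate the subscript $f_\theta$ to $\theta$.

\emph{Step 5: $\Phi$ points outwards on the boundary.} By Lemma \ref{one}(a), (\ref{rD}) and (\ref{close}),
$$|r_\theta\Gamma^\circ+Q_\theta\Gamma_m-\Gamma_{m+1}|\leq C\delta\kappa\quad\text{on }Y_0\qquad(m<k).$$
Apply $\gamma Q_\theta^{k-1-m}$ and sum over $m$. The sum telescopes, and $G_\theta\kappa\leq1$ gives
$$\Big|\sum_{m<k}\gamma Q_\theta^mr_\theta\Gamma^\circ-M_k\Big|\leq C\delta.$$
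The matrix $M(\theta):=\gamma G_\theta r_\theta\Gamma^\circ$ is finite by (\ref{basic}). It dominates the last sum in the positive semidefinite order. By (\ref{rD}), (\ref{comp}) and (\ref{close}), $|\Phi(\theta)-M(\theta)\theta|\leq C\delta^2$. Let $m_0$ be the least positive eigenvalue of $M_k$. For $\theta\in L$ with $|\theta|=\delta$, we obtain
\begin{equation}\label{out}
\theta\cdot\Phi(\theta)\geq m_0\delta^2-C\delta^3>0
\end{equation}
if $\delta$ is small. We fix such a $\delta$.

\emph{Step 6: $\Phi$ is continuous.} Write $Q_\theta=Q^\circ+P_\theta$, where $P_\theta:=I_{\{\kappa\geq1/k\}}Q_\theta$. By Lemma \ref{chat}(b), $Q^\circ$ does not depend on $\theta$. Also $P_\theta1\leq k\kappa$. Put $G^\circ:=\sum_m(Q^\circ)^m$. Expanding the powers and splitting at the last or the first factor $P$, we get the identities of nonnegative kernels
$$G_\theta=({\rm Id}+G_\theta P_\theta)G^\circ,\qquad G_{\theta'}=G^\circ({\rm Id}+P_{\theta'}G_{\theta'}).$$
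Hence $({\rm Id}+G_\theta P_\theta)G_{\theta'}=G_\theta({\rm Id}+P_{\theta'}G_{\theta'})$. Both sides applied to $\kappa$ are at most $1+k$ on $Y_0$.

Put $\zeta_\theta:=r_\theta\Delta(\cdot,f_\theta)$ and $\tilde u_\theta:=G_\theta\zeta_\theta$. Then $|\zeta_\theta|\leq\kappa$ and $|\tilde u_\theta|\leq1$ on $Y_0$, and $\Phi(\theta)=\gamma\tilde u_\theta$. Applying the last kernel identity to $\zeta_{\theta'}$ gives
$$\Phi(\theta')-\Phi(\theta)=\gamma G_\theta\big[\zeta_{\theta'}-\zeta_\theta+(P_{\theta'}-P_\theta)\tilde u_{\theta'}\big].$$
The bracket is bounded by $(2+2k)\kappa$ on $Y_0$.

Let $\theta'\to\theta$ and fix $y=(s,x)\in Y_0$. By Lemma \ref{chat}(b), $f_{\theta'}(\cdot,x)$ and $f_\theta(\cdot,x)$ differ on a set of times whose measure tends to zero. At these times $(t,x)\in E_k$, so the rates and the $\Delta_j$ are bounded. Thus $e_{\theta'}(s,\cdot,x)\to e_\theta(s,\cdot,x)$ uniformly, $\zeta_{\theta'}(y)\to\zeta_\theta(y)$, and $P_{\theta'}(\cdot|y)\to P_\theta(\cdot|y)$ in total variation. Since $\gamma G_\theta\kappa\leq1$, dominated convergence gives $\Phi(\theta')\to\Phi(\theta)$.

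If $\Phi$ had no zero, the map $\theta\mapsto-\delta\Phi(\theta)/|\Phi(\theta)|$ would have a fixed point in $\Theta$ by Brouwer's theorem. That point would violate (\ref{out}). So $\Phi(\theta)=0$ for some $\theta$, and $f:=f_\theta$ has the required properties.
\end{proof}

\begin{rem}
If the rates and costs are bounded, uniformization turns the model into an atomless, uniformly absorbing discrete-time model whose states are the pairs $(t,x)$. The equalities $V_n(f)=V_n(\varphi)$ can then also be deduced from \cite[Theorem 3.8]{fp19}. The same applies whenever a state-dependent uniformization is uniformly absorbing and has bounded one-step costs. Theorem \ref{pur} needs none of this. There need be no uniformizing rate, the expected number of jumps may be infinite, and the costs need be integrable only under $\varphi$.
\end{rem}

We now turn to history-dependent policies and to problem (\ref{P}).

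\begin{thm}\label{exist}
Suppose that Assumption \ref{a1} holds.
\begin{itemize}
\item[{\rm(a)}] If $P_\gamma^\varphi(T<T_\infty)=1$ for all $\varphi\in\Pi^M$, then for each integrable $\pi\in\Pi$ there is $f\in\Pi^D$ with $V(f)=V(\pi)$.
\item[{\rm(b)}] If all costs are nonnegative, then for each $\pi\in\Pi$ there is $f\in\Pi^D$ with $V_n(f)\leq V_n(\pi)$ for all $n$.
\item[{\rm(c)}] If Assumptions \ref{a2} and \ref{a3} also hold and {\rm(\ref{P})} is feasible, then there is a constrained-optimal policy $f\in\Pi^D$.
\end{itemize}
\end{thm}
\begin{proof}
For (a) and (b), apply Lemma \ref{markov} and then Theorem \ref{pur}. In (b), the criteria with $V_n(\pi)=\infty$ are first discarded.

(c) By Lemmas \ref{markov} and \ref{lsc}(a), there is a minimizing sequence of feasible Markov policies. By compactness and Lemma \ref{lsc}(b), it has a limit point $\varphi$ which is feasible and optimal. The negative parts of the costs are integrable under $\varphi$, and $V_n(\varphi)\leq d_n$ for $n\geq1$. Apply Theorem \ref{pur} to $\varphi$. If $V_0(\varphi)=\infty$, omit the criterion $n=0$; in that case every feasible policy is optimal.
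\end{proof}

\begin{rem}
(a) The hypotheses of \cite[Theorem 5.2]{wc} imply Assumptions \ref{a1}, \ref{a2} and \ref{a3}(ii). In the notation of that paper, take $w^2$, $Mw$ and $\rho_2+b_2$ for our $w$, $v$ and $\rho$. Theorem \ref{exist}(c) thus replaces the randomized policy of \cite{wc}, and the mixture of \cite{ghz}, by one deterministic Markov policy. It also drops the conditions of \cite{wc} on $w^3$, the finiteness of the sets $\{w\leq k\}$, the continuity of $\sum_jw(j)q(j|i,\cdot)$, and the upper bounds on the costs.

(b) Take $N=0$ and let $\gamma$ have full support. A policy in $\Pi$ may depend on the initial state. Hence, if $V_0(f)$ is finite, the policy $f$ of part (c) is optimal from every initial state. This recovers the existence assertion of \cite[Theorem 4.2]{wc}.
\end{rem}

\section{Switching bounds for the finite case}

The policy of Theorem \ref{pur} may change its action infinitely often. In this section we show, by a different argument, that a bounded number of changes is enough in finite models.

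\begin{ass}\label{a4}
$S$ and the sets $A(t,i)=A(i)$ are finite, and $q$ and the $c_n$ do not depend on $t$.
\end{ass}

Put $\nu:=|S|$ and $\mu:=\sum_i(|A(i)|-1)$, and let $\Lambda>0$ be an upper bound for $\lambda$. Let $q_{ia}$ be the row vector with entries $q(j|i,a)$ for $j\neq i$ and $-\lambda(i,a)$ for $j=i$. A selector is a map $h$ on $S$ with $h(i)\in A(i)$. We write $q_h$ for the matrix with rows $q_{ih(i)}$, and $b_h$ for the vector with entries $b(i,h(i))$. In this section $|\cdot|$ denotes the maximum norm of a vector and the induced norm of a matrix.

We need a lemma on the signs of solutions of a linear system. It is a vector version, with explicit constants, of the zero-counting lemma in \cite{s79}. Its first step is a block form of P\'olya's factorization \cite{polya}.

\begin{lem}\label{sign}
Let $p\geq1$, and let $I$ be a compact interval of length at most $8^{-p-2}$. Let $Z_0,\ldots,Z_{p-1}:I\to\mathbb R^d$ be absolutely continuous and satisfy, a.e.,
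$$Z_k'=Z_{k+1}+R_k(t)Z_0\quad(0\leq k<p),\qquad Z_p:=\sum_{k<p}\chi_kZ_k.$$
Here the matrices $R_k$ are measurable with $|R_k|\leq2$, and the constants $\chi_k$ satisfy $\sum_k|\chi_k|\leq2^p$. If $Z_0\not\equiv0$, then $I$ can be divided into at most $3^{p-1}$ intervals, on each of which some coordinate of $Z_0$ has a constant strict sign outside a finite set.
\end{lem}
\begin{proof}
\emph{Step 1: reduction to a bidiagonal system.} Write the system as $Z'=\mathcal HZ$. The blocks of $\mathcal H$ on the first superdiagonal are identities, those above it vanish, and $|\mathcal H|\leq2^{p+1}$. Let $\Psi$ be the fundamental matrix which equals ${\rm Id}$ at the left endpoint of $I$. Then $|\Psi-{\rm Id}|\leq e^{1/32}-1\leq1/4$.

Let $\mathcal N$ be the block lower triangular matrix whose $k$th block row is
$$\big(-\Psi_{k,<k}(\Psi_{<k,<k})^{-1},\ {\rm Id},\ 0,\ldots,0\big).$$
Then $|\mathcal N-{\rm Id}|\leq1/3$, so $|\mathcal N||\mathcal N^{-1}|\leq2$. The matrix $\mathcal U:=\mathcal N\Psi$ is invertible and block upper triangular. The function $\tilde Z:=\mathcal NZ$ has $\tilde Z_0=Z_0$ and solves the linear system with matrix
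$$\mathcal U'\mathcal U^{-1}=\mathcal N'\mathcal N^{-1}+\mathcal N\mathcal H\mathcal N^{-1}.$$
The left side is block upper triangular. On the right, the first term is strictly block lower triangular, and the second agrees with $\mathcal H$ above the block diagonal. Hence
$$\tilde Z_k'=\tilde Z_{k+1}+D_k\tilde Z_k,\qquad\tilde Z_p:=0,\qquad\int_I|D_k|\leq2^{p+2}8^{-p-2}=\frac{4^{-(p-1)}}{64}.$$

\emph{Step 2: one integration.} Say that $v$ is \emph{$\vartheta$-directed} on an interval if $\pm v_j\geq\vartheta|v|$ there, for one fixed index $j$ and one fixed sign. Let $z'=v+Dz$ on a compact interval $J$, where $v$ is continuous and $\vartheta$-directed, $0<\vartheta\leq1$, and $\int_J|D|\leq\vartheta/21$. We show that $J$ splits into at most three intervals on which $z$ is $(\vartheta/4)$-directed.

We may assume that $v_j\geq\vartheta|v|$. Let $t_0$ be a zero of $z_j$ if there is one. Otherwise let $t_0$ be the left endpoint of $J$ if $z_j>0$, and the right endpoint if $z_j<0$. Put $r:=|z(t_0)|$ and $s(t):=|\int_{t_0}^tv_j|$. The maximum $m$ of $|z|$ between $t_0$ and $t$ satisfies $m\leq r+s(t)/\vartheta+m/21$. Therefore
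\begin{equation}\label{err}
\Big|z(t)-z(t_0)-\int_{t_0}^tv\Big|\leq\frac{\vartheta m}{21}\leq\frac{\vartheta r+s(t)}{20}.
\end{equation}

On the middle interval $\{s\leq\vartheta r/2\}$, this gives $|z(t)-z(t_0)|\leq23r/40$. A largest coordinate of $z(t_0)$ thus keeps its sign and has modulus at least $17r/40$, while $|z|\leq63r/40$.

On each of the at most two remaining intervals, $r\leq2s/\vartheta$, so the error in (\ref{err}) is at most $3s/20$. By the choice of $t_0$,
$${\rm sgn}(t-t_0)\,z_j(t)\geq\frac{17s(t)}{20},\qquad|z(t)|\leq\frac{63s(t)}{20\vartheta}.$$
Since $17/63>1/4$, the assertion follows.

Two further facts follow from these estimates. If $v$ has finitely many zeros, then $s(t)>0$ for $t\neq t_0$, so $z$ can vanish only at $t_0$. If $v\equiv0$, then the middle interval is all of $J$.

\emph{Step 3: induction.} Let $k_0\leq p-1$ be the largest index with $\tilde Z_{k_0}\not\equiv0$. This function solves a homogeneous linear equation, so it has no zeros. By Step 2 with $v=0$ and $\vartheta=1$, it is $(1/4)$-directed on $I$. Now apply Step 2 successively to $\tilde Z_{k_0-1},\ldots,\tilde Z_0$, on the closure of each interval obtained so far. The values of $\vartheta$ used are at least $4^{-(p-1)}$, so the condition on $D$ holds. We end with at most $3^{k_0}$ intervals, on each of which $Z_0$ is directed and has finitely many zeros.
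\end{proof}

The main result of this section follows. To prove it, we represent an arbitrary attainable cost vector as the cost of a lexicographic optimum. We then use Lemma \ref{sign} to eliminate actions one at a time.

\begin{thm}\label{switch}
Suppose that Assumption \ref{a4} holds. For every $\gamma$ and every $\pi\in\Pi$, there are $f\in\Pi^D$ with $V(f)=V(\pi)$ and a partition of $[0,T]$ into at most
\begin{equation}\label{bound}
3^{(\nu+1)\mu}\,\big\lceil8^{\nu+4}\Lambda T\big\rceil
\end{equation}
intervals, on each of which $f(t,\cdot)$ does not depend on $t$. In particular, if {\rm(\ref{P})} is feasible, it has a constrained-optimal policy of this form.
\end{thm}
\begin{proof}
By rescaling time we may assume that $\Lambda=1$. By Lemma \ref{markov} we may assume that $\pi\in\Pi^M$. Put $v:=V(\pi)$, $c:=(c_0,\ldots,c_N)$ and $g:=(g_0,\ldots,g_N)$.

\emph{Step 1: a tie-breaking cost.} Choose $\beta\in(-1,0)$ which is not an eigenvalue of any $q_h$. Choose real numbers $\varrho(i,a)$ such that
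\begin{equation}\label{gen}
\varrho(i,a)-\varrho(i,h(i))+(q_{ia}-q_{ih(i)})(\beta\,{\rm Id}-q_h)^{-1}\varrho_h\neq0
\end{equation}
for every selector $h$, every $i$ and every $a\in A(i)\setminus\{h(i)\}$. This is possible because there are finitely many conditions, and each left side is a linear form in $\varrho$ in which $\varrho(i,a)$ has coefficient one. Let $J(\varphi)$ be the expected total cost for the rate $e^{\beta(T-t)}\varrho(i,a)$ and zero terminal cost.

\emph{Step 2: restricted models.} A \emph{restriction} $B$ is a family of nonempty sets $B(t,i)\subseteq A(i)$ depending on $t$ in a Borel way. A Markov policy \emph{obeys} $B$ if it is concentrated on $B(t,i)$ for all $i$ and a.e.\ $t$. Put $p^\varphi(t,i):=P_\gamma^\varphi(\xi_t=i)$.

The set of vectors $(V(\varphi),J(\varphi))$ with $\varphi$ obeying $B$ is compact. Indeed, these policies form a closed subset of $\Pi^M$, and Lemma \ref{lsc}(b) applies to both signs of each cost. The set is also convex. To see this, note that the forward equation and the costs are linear in the functions $p^\varphi(t,i)\varphi(a|t,i)$. Disintegrate a convex combination of two such functions, and use uniqueness for the forward equation. Let $\mathcal V(B)$ be the projection of this set on the $V$-coordinates.

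Given a bounded Borel cost rate $b$ and a terminal cost $\hat g$, let $u$ solve the Lipschitz system
\begin{equation}\label{bell}
-u_i'(t)=\min_{a\in B(t,i)}H(t,i,a),\qquad H(t,i,a):=b(t,i,a)+q_{ia}u(t),\qquad u(T)=\hat g.
\end{equation}
Let $B'(t,i)$ be the set of minimizers. Differentiating $\sum_ip^\varphi(t,i)u_i(t)$ shows that the expected cost of $\varphi$ is
$$\sum_i\gamma(i)u_i(0)+\int_0^T\sum_ip^\varphi(t,i)\Big[H(t,i,\varphi)-\min_{a\in B(t,i)}H(t,i,a)\Big]dt.$$
So every policy obeying $B'$ is optimal among those obeying $B$. Conversely, an optimal policy can be changed on $\{p^\varphi=0\}$ so as to obey $B'$. This change affects neither $p^\varphi$ nor any expected cost.

\emph{Step 3: a lexicographic representation.} Start with $B(t,i)=A(i)$, so that $v\in\mathcal V(B)$. Suppose that $v$ is not in the relative interior of $\mathcal V(B)$. Then some linear form $v'\mapsto z\cdot v'$ is nonconstant on $\mathcal V(B)$ and is minimal at $v$ \cite[Theorem 11.6]{rock}. Apply Step 2 to $(z\cdot c,z\cdot g)$. The set $\mathcal V(B')$ contains $v$ and has smaller dimension than $\mathcal V(B)$. Replace $B$ by $B'$ and repeat. After finitely many rounds, $v$ is in the relative interior of $\mathcal V(B)$. (A similar reduction of dimension is used in \cite{fp19,dp}.)

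The convex function $v'\mapsto\min\{J(\varphi):\varphi\text{ obeys }B,\ V(\varphi)=v'\}$ now has a subgradient $-z$ at $v$ \cite[Theorem 23.4]{rock}. Hence some $\varphi$ with $V(\varphi)=v$ minimizes $J+z\cdot V$ among the policies obeying $B$. Apply Step 2 once more, to this cost, and call the resulting restriction $B^*$. We obtain a policy $\varphi^*$ which obeys $B^*$ and has $V(\varphi^*)=v$.

Let $k\geq1$ be the total number of rounds, and let $z^l,b^l,u^l,H^l$ belong to round $l$. From now on we use the time variable $\tau:=T-t$. Then
$$b^l(\tau,i,a)=z^l\cdot c(i,a)+I_{\{l=k\}}e^{\beta\tau}\varrho(i,a).$$
By construction, $B^*(\tau,i)$ is the set of lexicographic minimizers of $(H^1,\ldots,H^k)(\tau,i,\cdot)$ over $A(i)$. By (\ref{bell}), for a.e.\ $\tau$,
\begin{equation}\label{ode}
\frac{du_i^l}{d\tau}=H^l(\tau,i,a)\qquad\text{for all }l,\ i\text{ and }a\in B^*(\tau,i).
\end{equation}

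\emph{Step 4: eliminating an action.} Let $I$ be a compact interval of positive length at most $8^{-\nu-4}$. Suppose that there are sets $E(i)\subseteq A(i)$, not all singletons, with $B^*(\tau,i)\subseteq E(i)$ for all $i$ and a.e.\ $\tau\in I$. We show that $I$ splits into at most $3^{\nu+1}$ intervals, on each of which one action can be deleted from one $E(i)$ without losing this inclusion.

Fix a selector $h$ with $h(i)\in E(i)$. Let $y^l(\tau)$ be the vector with coordinates
$$y^l_{ia}(\tau):=H^l(\tau,i,a)-H^l(\tau,i,h(i)),\qquad i\in S,\ a\in E(i).$$
By (\ref{ode}), a.e.\ on $I$,
\begin{equation}\label{inj}
\frac{du^l}{d\tau}=b_h^l+q_hu^l+\Sigma(\tau)y^l,
\end{equation}
where the $i$th row of $\Sigma(\tau)$ picks the coordinate $(i,a)$ for the first $a\in B^*(\tau,i)$ in a fixed ordering. Thus $|\Sigma|=1$.

We have $y^k\not\equiv0$ on $I$. Otherwise, by (\ref{inj}), $u^k$ would be the sum of $e^{\beta\tau}(\beta\,{\rm Id}-q_h)^{-1}\varrho_h$ and an exponential polynomial whose exponents are zero or eigenvalues of $q_h$. For $a\in E(i)\setminus\{h(i)\}$, the coefficient of $e^{\beta\tau}$ in $y^k_{ia}$ would then be the nonzero number (\ref{gen}). This contradicts the linear independence of exponential monomials.

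Let $l$ be the first index with $y^l\not\equiv0$ on $I$. Put $p:=\nu+2$ and $x:=(u^l,1,e^{\beta\tau})\in\mathbb R^p$. There are constant matrices $\mathcal A$ and $\mathcal C$ such that
$$x'=\mathcal Ax+(\Sigma y^l,0,0),\qquad y^l=\mathcal Cx.$$
Here $\mathcal A$ is block upper triangular with diagonal blocks $q_h,0,\beta$. The first $\nu$ columns of $\mathcal C$ form a matrix $\mathcal C_0$ with rows $q_{ia}-q_{ih(i)}$. Since $\Lambda=1$, the matrix $P:={\rm Id}+q_h$ is stochastic, and each row of $\mathcal C_0$ is a difference of two probability vectors. Hence $|\mathcal C_0P^m\Sigma|\leq2$ for all $m$.

The functions $Z_m:=e^\tau\mathcal C({\rm Id}+\mathcal A)^mx$ satisfy
$$Z_0=e^\tau y^l,\qquad Z_m'=Z_{m+1}+\mathcal C_0P^m\Sigma Z_0.$$
All eigenvalues of ${\rm Id}+\mathcal A$ lie in the closed unit disc. By the Cayley--Hamilton theorem, $Z_p=\sum_{m<p}\chi_mZ_m$ with $\sum_m|\chi_m|\leq2^p$.

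Lemma \ref{sign} now gives at most $3^{\nu+1}$ intervals, on each of which some $y^l_{ia}$ has a constant strict sign a.e. The coordinates $y^{l'}_{ia}$ with $l'<l$ vanish on $I$. If the sign is positive, $a$ is therefore a.e.\ not a lexicographic minimizer on that interval. If it is negative, the same holds for $h(i)$. In either case one action can be deleted.

\emph{Step 5: counting.} Divide $[0,T]$ into $\lceil8^{\nu+4}T\rceil$ equal intervals, and start with $E(i)=A(i)$ on each. Apply Step 4 repeatedly, ignoring degenerate intervals. After $\mu$ rounds, all the sets $E(i)$ are singletons, and the number of intervals is at most (\ref{bound}). Since $\varphi^*$ obeys $B^*$, on each interval it agrees a.e.\ with a fixed selector. These selectors define $f$, and $V(f)=V(\varphi^*)=v$.

The last assertion follows from Theorem \ref{exist}(c), since Assumption \ref{a3}(ii) holds with constant functions.
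\end{proof}

\begin{rem}
(a) The bound (\ref{bound}) does not involve $N$, the costs, the budgets or $\gamma$, and it involves the rates only through $\Lambda$. Taking indicator functions as costs, we see that one such policy reproduces both the law of $\xi_T$ and the expected time spent in every state-action pair.

(b) For $N=0$ and $\gamma$ of full support, the optimal policy is optimal from every initial state. This is the piecewise constant policy of Miller's theorem \cite{mill}, now with a bound on the number of pieces.

(c) The linear dependence on $\Lambda T$ cannot be improved; see Proposition \ref{lin}. We do not know whether the exponential dependence on the size of the model is necessary.
\end{rem}

\section{Examples}

We first apply Theorem \ref{exist} to the system considered in \cite{wc}, which originates in \cite{ghs}.

\begin{exm}\label{bd}
Let $S=\{0,1,\ldots\}$, $g_n=0$, and fix $\lambda_0,\mu_0>0$. In a state $i\geq1$, the action $(a_1,a_2)\in[-\lambda_0,\lambda_0]\times[-\mu_0,\mu_0]$ gives the birth rate $\lambda_0i+a_1$ and the death rate $\mu_0i+a_2$. In state $0$, the action $a_1\in[-\lambda_0,\lambda_0]$ gives the birth rate $\lambda_0+a_1$.
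\end{exm}

\begin{prop}
In Example \ref{bd}, let the $c_n$ be lower semicontinuous in the action, and let {\rm(\ref{P})} be feasible. Then there is a constrained-optimal deterministic Markov policy in each of the following cases:
\begin{itemize}
\item[{\rm(a)}] all $c_n$ are nonnegative;
\item[{\rm(b)}] all $c_n\geq-M(i+1)$ for a constant $M\geq0$, and $\sum_ii^{1+\delta}\gamma(i)<\infty$ for some $\delta>0$.
\end{itemize}
\end{prop}
\begin{proof}
Assumptions \ref{a1} and \ref{a2} hold, and (a) is Assumption \ref{a3}(i). For (b), take $w(i):=(i+1)^{1+\delta}$ and $v(i):=M(i+1)$. The birth rate is at most $2\lambda_0(i+1)$, and $w(i+1)-w(i)\leq(1+\delta)2^\delta(i+1)^\delta$. So Assumption \ref{a3}(ii) holds with $\rho=2^{1+\delta}(1+\delta)\lambda_0$. Apply Theorem \ref{exist}(c).
\end{proof}

\begin{rem}
The randomized optimal policy of \cite[Proposition 6.1]{wc} was obtained for continuous costs with $|c_n|\leq M(i+1)$ and for $\gamma$ with a finite third moment.
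\end{rem}

The next example shows that Theorem \ref{pur} fails for countably many criteria, and that it fails with $\varepsilon=0$.

\begin{exm}\label{lim}
Let $S=\{-1,0,1,\ldots\}$. Each state $i\neq0$ jumps to $i+1$ at rate one. State $0$ jumps to $1$ at the chosen rate $a\in\{0,1\}$. Let $\varphi$ give probability $1/2$ to each action.
\end{exm}

\begin{prop}
In Example \ref{lim}, the following hold.
\begin{itemize}
\item[{\rm(a)}] From the initial state $0$, no $f\in\Pi^D$ gives $\xi_T$ the same law as $\varphi$ does.
\item[{\rm(b)}] Let $V_0$ be the expected time spent in state $0$, and $V_1$ the probability that $\xi_T=0$. No $f\in\Pi^D$ satisfies $V_n(i,f)=V_n(i,\varphi)$ for all $n\in\{0,1\}$ and $i\in\{-1,0\}$.
\end{itemize}
\end{prop}
\begin{proof}
Put $x(t):=\exp(-\int_0^tf(s,0)ds)$. The corresponding function for $\varphi$ is $e^{-t/2}$. Since $f$ takes only the values $0$ and $1$, we have $x\not\equiv e^{-t/2}$.

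(a) For $j\geq0$, the probability that $\xi_T=j+1$ is
$$-\int_0^Tx'(t)e^{-(T-t)}\frac{(T-t)^j}{j!}dt.$$
Polynomials are dense in $C[0,T]$, so these numbers determine $x$.

(b) We have
$$V_0(0,f)=\int_0^Tx(t)dt,\qquad V_1(0,f)=x(T),\qquad V_1(-1,f)=x(T)\int_0^T\frac{e^{-t}}{x(t)}dt.$$
If these agree with the values for $\varphi$, then
$$\int_0^Tx(t)dt\int_0^T\frac{e^{-t}}{x(t)}dt=\Big(\int_0^Te^{-t/2}dt\Big)^2.$$
This is the equality case of the Cauchy--Schwarz inequality. Together with $x(0)=1$, it forces $x\equiv e^{-t/2}$.
\end{proof}

The last example concerns the dependence of (\ref{bound}) on the horizon.

\begin{exm}\label{cyc}
Let $S=\{0,1,2,3\}$, with uncontrolled jumps $1\to2\to3\to1$ at rate one. The initial state $0$ jumps at rate one to the chosen state $a\in\{2,3\}$. Let $N=0$, $c_0=0$ and $g_0=I_{\{1\}}$.
\end{exm}

\begin{prop}\label{lin}
In Example \ref{cyc}, every piecewise constant optimal policy in $\Pi^D$ has at least $\sqrt3\,T/(2\pi)$ pieces.
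\end{prop}
\begin{proof}
Let $u_j(\tau)$ be the probability of being in state $1$ at time $\tau$ when starting from $j$. Then $V_0(f)=\int_0^Te^{-t}u_{f(t,0)}(T-t)dt$. Diagonalizing the generator of the cycle gives
$$u_3(\tau)-u_2(\tau)=\frac2{\sqrt3}e^{-3\tau/2}\sin\frac{\sqrt3\,\tau}2.$$
An optimal policy must choose the smaller of $u_2(T-t)$ and $u_3(T-t)$ for a.e.\ $t$. So none of its pieces is longer than $2\pi/\sqrt3$.
\end{proof}

\end{document}
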